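\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\imp}{\rightarrow}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\UB}{\mathsf{B}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Neg}{\mathsf{Neg}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{On the Finite Model Property of Monadic Shallow Linear Clauses:\\ A Proof without Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
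Monadic shallow linear Horn (MSLH) clauses are an equality-free first-order fragment used to represent models in automated reasoning. Teucke, Voigt, and Weidenbach showed that a satisfiable finite MSLH clause set with $p$ predicates has a model with at most $2^p$ elements. Their proof depends on saturation by ordered resolution. We give a short proof that needs only the definition of truth in a structure: the nonempty intersections of predicates in an arbitrary model form a model again. The same proof covers non-Horn monadic clauses whose positive literals are shallow, linear, and pairwise variable disjoint. In the Horn case it also recovers the finite representation of the minimal Herbrand model. The bound $2^p$ is attained for every $p$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A formalism for representing models is useful for a clause set only if it can describe one of the models of that set. Teucke, Voigt, and Weidenbach~\cite{TVW19} found a limit of this kind for monadic shallow linear Horn (MSLH) clauses. Their Theorem~7 says that a finite MSLH clause set with $p$ predicates is either unsatisfiable or has a model with at most $2^p$ elements. So the formalism cannot directly describe a model of a clause set that has only infinite models.

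The difficulty lies in the negative literals. They are unrestricted, so a clause such as $P(f(x,g(x))) \imp Q(x)$ passes information from a term down to a subterm, whereas a finite structure evaluates terms from the bottom up. The earlier approaches that we know first transform the clauses, or a close relative of them, into a tree automaton. They fall into three groups:
\begin{enumerate}[label=(\arabic*)]
\item saturation by resolution, as in~\cite{Weidenbach99,Goubault05}, with extensions to non-Horn clauses~\cite{TW17} and to higher-order clauses~\cite{JJR23};\label{ap:sat}
\item normalization by rules designed for the class $\mathcal{H}_1$~\cite{NNS02};
\item automata constructions for the set-based analysis of logic programs and for definite set constraints, e.g.,~\cite{FSVY91,DTT97}.
\end{enumerate}
Goubault-Larrecq~\cite{Goubault10} studies the extraction of finite models from clause sets in the context of security proofs. The proof in~\cite{TVW19} belongs to group~\ref{ap:sat}. It takes from~\cite{Weidenbach99} a saturation whose productive clauses are transitions of an alternating tree automaton. This step rests on the completeness of ordered resolution with selection and on an analysis of its inferences. The shape of the productive clauses then shows that satisfying the same predicates is a congruence on the minimal Herbrand model, and the finite model is the quotient.

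Our contribution is a proof that leaves the clauses as they are, Section~\ref{sec:fmp}. It uses no calculus, ordering, automaton, fixed point, or Herbrand model. We start from any model and take the nonempty intersections of its predicates as the new elements. A predicate holds for such a set if it holds for all members. A function is applied memberwise, and the result is enlarged to the least intersection containing it. A true atom then stays true however we replace the sets by members, and a false shallow linear atom stays false for a suitable choice of members. Hence a counterexample to a clause in the finite structure gives a counterexample in the original model.

The ingredients are classical. The finite structure is an abstraction by an intersection-closed family with best abstract operations, in the sense of Cousot and Cousot~\cite{CC79}. The special role of linear terms in algebras of sets goes back to Gautam~\cite{Gautam57}. Structures whose elements are nonempty sets are used by Feder and Vardi~\cite{FV98} for constraint problems of width one, and by Charatonik and Podelski~\cite{CP97} for set constraints with intersection. What we add is the observation that abstracting a model by its own predicates preserves all its MSLH clauses. We are not aware of an earlier proof of the theorem along these lines.

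Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:fmp} contains the whole proof. Section~\ref{sec:herbrand} recovers the model built in~\cite{TVW19} and the consequence for model representation. Section~\ref{sec:discussion} examines the syntactic restrictions.

\section{Preliminaries}\label{sec:prelim}

We work in first-order logic without equality and treat constants as function symbols of arity zero. A clause is written $\Gamma \imp \Delta$, where $\Gamma$ and $\Delta$ are the finite multisets of its negatively and positively occurring atoms. A term is \emph{shallow and linear} if it is a variable or has the form $f(y_1,\ldots,y_m)$ with $m \geq 0$ and pairwise distinct variables $y_i$.

A clause $\Gamma \imp \Delta$ is an \emph{MSL clause} if all its predicates are monadic, every atom in $\Delta$ has a shallow and linear argument, and no two atoms in $\Delta$ share a variable. This is the equality-free part of the fragment MSL of~\cite{TW17}. An \emph{MSLH clause} is an MSL clause with at most one atom in $\Delta$. The terms in $\Gamma$ are arbitrary.

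A structure $\cB$ has a nonempty universe $\UB$ and interpretations $f^\cB$ and $P^\cB$ of the function and predicate symbols. The value of a term $t$ under a variable assignment $\beta$ is $\cB(\beta)(t)$, or $t^\cB$ if $t$ is ground. Assignments are defined on the finitely many variables under consideration. For $X_1,\ldots,X_m \subseteq \UB$ we write
\[
 f^\cB[X_1,\ldots,X_m] := \{ f^\cB(b_1,\ldots,b_m) \mid b_1 \in X_1, \ldots, b_m \in X_m \},
\]
which is $\{f^\cB\}$ if $m=0$. A structure is a \emph{model} of $\Gamma \imp \Delta$ if no assignment makes all atoms in $\Gamma$ true and all atoms in $\Delta$ false.

\section{Finite Models of MSLH Clause Sets}\label{sec:fmp}

We first show the construction on a model for which the quotient of~\cite{TVW19} is not defined.

\begin{example}\label{ex:signs}
The MSLH clauses
\[
 P(a), \qquad P(x), P(y) \imp P(f(x,y)), \qquad P(x) \imp Q(g(x)), \qquad \neg P(f(x,g(x)))
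\]
hold in $\mathbb{Z}$ if $a$ is $1$, $f$ is addition, $g$ is negation, and $P$ and $Q$ are the sets $\Pos$ and $\Neg$ of positive and negative integers. We cannot identify integers that satisfy the same predicates: $1$ and $2$ do, but $1+(-1)$ and $2+(-1)$ do not.

Instead, we compute with the three overlapping sets $\Pos$, $\Neg$, and $\mathbb{Z}$ by the rule of signs. We put $\Pos+\Pos=\Pos$ and $\Neg+\Neg=\Neg$, and all other sums are $\mathbb{Z}$. Negation swaps $\Pos$ and $\Neg$ and fixes $\mathbb{Z}$. The constant $a$ denotes $\Pos$, the predicate $P$ holds only for $\Pos$, and $Q$ only for $\Neg$. This is again a model. For instance, $f(x,g(x))$ always has the value $\mathbb{Z}$, so the last clause holds.
\end{example}

In general, let $N$ be a set of MSL clauses over a finite set $\Pi$ of $p$ predicates, and let $\cB$ be any model of $N$. A \emph{sort} is a nonempty set of the form $\bigcap_{P \in \Pi'} P^\cB$ with $\Pi' \subseteq \Pi$, where $\Pi' = \emptyset$ gives the sort $\UB$. There are at most $2^p$ sorts. For nonempty $X \subseteq \UB$, let $\cl(X)$ be the intersection of all $P^\cB$, $P\in\Pi$, that contain $X$. Then $\cl(X)$ is a sort containing $X$, and for all $P \in \Pi$,
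\begin{equation}\label{eq:cl}
 \cl(X) \subseteq P^\cB \quad\text{if and only if}\quad X \subseteq P^\cB. \tag{$*$}
\end{equation}
Let $\cA$ be the structure whose elements are the sorts, with
\[
 P^\cA := \{ X \mid X \text{ is a sort and } X \subseteq P^\cB \},
 \qquad
 f^\cA(X_1,\ldots,X_m) := \cl\bigl(f^\cB[X_1,\ldots,X_m]\bigr).
\]
A \emph{sample} of an assignment $\gamma$ over $\cA$ is an assignment $\beta$ over $\cB$ with $\beta(x) \in \gamma(x)$ for all $x$. Samples exist because sorts are nonempty.

\begin{lemma}\label{lem:atoms}
Let $P(t)$ be an atom and $\gamma$ an assignment over $\cA$.
\begin{enumerate}[label=(\alph*)]
\item\label{it:true} If $\cA,\gamma \models P(t)$, then $\cB,\beta \models P(t)$ for every sample $\beta$ of $\gamma$.
\item\label{it:false} If $\cA,\gamma \not\models P(t)$ and $t$ is shallow and linear, then $\cB,\beta \not\models P(t)$ for some sample $\beta$ of $\gamma$.
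\end{enumerate}
\end{lemma}
\begin{proof}
\ref{it:true} Since $\beta(x) \in \gamma(x)$ and $f^\cB[X_1,\ldots,X_m] \subseteq f^\cA(X_1,\ldots,X_m)$, induction on $t$ gives $\cB(\beta)(t) \in \cA(\gamma)(t)$. By assumption, $\cA(\gamma)(t) \subseteq P^\cB$.

\ref{it:false} If $t$ is a variable $y$, then $\gamma(y) \not\subseteq P^\cB$, and we pick $\beta(y) \in \gamma(y) \setminus P^\cB$. If $t = f(y_1,\ldots,y_m)$, then $f^\cB[\gamma(y_1),\ldots,\gamma(y_m)] \not\subseteq P^\cB$ by~\eqref{eq:cl}. So there are $b_i \in \gamma(y_i)$ with $f^\cB(b_1,\ldots,b_m) \notin P^\cB$. The $y_i$ are distinct, so we may put $\beta(y_i) := b_i$. In both cases, any other variable $x$ gets an arbitrary value in $\gamma(x)$.
\end{proof}

\begin{lemma}\label{lem:model}
Every clause of $N$ holds in $\cA$.
\end{lemma}
\begin{proof}
Suppose that $\gamma$ falsifies a clause $\Gamma \imp \Delta$ of $N$ in $\cA$. By Lemma~\ref{lem:atoms}\ref{it:false}, each atom of $\Delta$ is false in $\cB$ under some sample of $\gamma$. These atoms share no variables, so a single sample $\beta$ falsifies them all; if $\Delta$ is empty, take any sample. By Lemma~\ref{lem:atoms}\ref{it:true}, all atoms of $\Gamma$ are true under $\beta$. This contradicts $\cB \models N$.
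\end{proof}

As $\cA$ has at most $2^p$ elements, we have proved the theorem. Theorem~7 of~\cite{TVW19} is the case in which $N$ is finite and Horn.

\begin{theorem}[Finite Model Property]\label{thm:fmp}
Let $N$ be a set of MSLH clauses, or more generally of MSL clauses, with a finite number $p$ of predicates. If $N$ is satisfiable, then it has a model with at most $2^p$ elements.
\end{theorem}

The bound is trivially attained for $p=0$. It cannot be lowered for any other $p$ either.

\begin{proposition}\label{prop:tight}
For every $p \geq 1$ there is a satisfiable set of $2p^2$ MSLH clauses with $p$ predicates whose models all have at least $2^p$ elements.
\end{proposition}
\begin{proof}
For each $i \in \{1,\ldots,p\}$ take $\neg P_i(a)$ and $P_i(g_i(x))$, and for each pair of distinct indices $i,j$ take $P_j(x) \imp P_j(g_i(x))$ and $P_j(g_i(x)) \imp P_j(x)$. The subsets of $\{1,\ldots,p\}$ form a model in which $a$ is the empty set, $g_i$ inserts $i$, and $P_i$ tests for $i$. In any model, induction on $k$ shows that $g_{i_1}(\cdots g_{i_k}(a)\cdots)$ satisfies $P_j$ exactly if $j \in \{i_1,\ldots,i_k\}$. Thus all $2^p$ combinations of predicates occur.
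\end{proof}

\section{Representation of Herbrand Models}\label{sec:herbrand}

The finite model of~\cite{TVW19} has a further property: it agrees with the minimal Herbrand model on ground atoms. Our construction gives this too.

Let $N$ be a satisfiable MSLH clause set over a signature with $p$ predicates and at least one constant. We identify a Herbrand interpretation with the set of ground atoms true in it. Since $N$ is Horn, the intersection $\cH$ of all its Herbrand models is a model, the \emph{minimal Herbrand model}. For ground terms, write $s \sim t$ if $s$ and $t$ satisfy the same predicates in $\cH$. Let $\cA$ be the structure of Section~\ref{sec:fmp} for $\cB := \cH$.

\begin{corollary}\label{cor:herbrand}
The structures $\cA$ and $\cH$ satisfy the same ground atoms. For ground terms $s,t$ we have $s^\cA = t^\cA$ if and only if $s \sim t$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:model}, the ground atoms true in $\cA$ form a Herbrand model of $N$. By Lemma~\ref{lem:atoms}\ref{it:true}, this model is contained in $\cH$, so it equals $\cH$. A sort is the intersection of the sets $P^\cH$ that contain it. Hence two elements of $\cA$ are equal exactly if they satisfy the same predicates, which gives the second claim.
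\end{proof}

In particular, $\sim$ is a congruence, and the quotient $\cH/_\sim$ is isomorphic to the substructure of $\cA$ formed by the values of ground terms. So Lemma~3 of~\cite{TVW19}, for which saturation is used there, follows from our construction, and so does Corollary~5 of that paper.

Now let $M$ be any equality-free clause set, with predicates of any arity, over a set $\cF$ of function symbols that includes a constant. Suppose that the signature of $N$ contains $\cF$, a predicate $T$, and a $k$-ary function symbol $f_R$ for every $k$-ary predicate $R$ of $M$. We say that $N$ \emph{represents} the Herbrand interpretation
\[
 \cI := \{ R(t_1,\ldots,t_k) \mid t_1,\ldots,t_k \text{ are ground $\cF$-terms and } \cH \models T(f_R(t_1,\ldots,t_k)) \}.
\]

\begin{corollary}\label{cor:rep}
If the interpretation $\cI$ represented by $N$ is a model of $M$, then $M$ has a model with at most $2^p$ elements.
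\end{corollary}
\begin{proof}
Take the values in $\cA$ of the ground $\cF$-terms as the universe, and interpret $\cF$ as in $\cA$. Let $R(X_1,\ldots,X_k)$ hold exactly if $f_R^\cA(X_1,\ldots,X_k) \in T^\cA$. By Corollary~\ref{cor:herbrand}, this structure satisfies the same ground atoms as $\cI$, and hence all ground instances of $M$. Each of its elements is the value of a ground term, so it satisfies $M$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Each restriction on positive literals is used once in the proof. Shallowness ensures that $\cl$ is applied only at the root of the term, where~\eqref{eq:cl} removes it. Linearity lets the witnesses $b_i$ form an assignment. Variable disjointness lets us merge the assignments for different atoms.

None of the three can be dropped. To see this, we adapt the introductory example of~\cite{TVW19}. Start with the MSLH clauses $P(f(g(x),g(y))) \imp P(f(x,y))$ and $\neg P(f(g(x),c))$, and add one of the following:
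\begin{enumerate}[label=(\roman*)]
\item $P(f(c,c))$ and $P(f(x,y)) \imp P(f(g(x),g(y)))$, violating only shallowness;
\item $P(f(x,x))$, violating only linearity;
\item $P(x) \lor Q(x)$ and $\neg Q(f(x,x))$, violating only variable disjointness.
\end{enumerate}
Each resulting set holds in $\mathbb{N}$ with $c=0$, $g(x)=x+1$, $f(x,y)=|x-y|$, $P=\{0\}$, and $Q=\mathbb{N}\setminus\{0\}$. Each entails $P(f(g^i(c),g^i(c)))$ for all $i$. In a finite model, $g^i(c)$ and $g^j(c)$ would have the same value for some $i>j$. Then $P(f(g^i(c),g^j(c)))$ would hold, and $j$ applications of the first clause would give $P(f(g^{i-j}(c),c))$, contradicting the second.

Theorem~\ref{thm:fmp} also reproves the decidability result of~\cite{TW17} for finite MSL clause sets without disequations or dismatching constraints. It suffices to guess a structure with at most $2^p$ elements and to check all assignments, which takes nondeterministic exponential time. Our construction itself starts from a given model and is not an algorithm. It does not replace saturation as a practical way of finding models, and it has no bearing on reflexive relation splitting, the other topic of~\cite{TVW19}.

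\end{document}
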